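\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Uniqueness for Surface Signatures: An Answer to Kapranov's Question}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kapranov's surface signature is an invariant of surfaces in $\R^n$ that respects horizontal and vertical composition. Kapranov asked whether it determines a surface up to thin homotopy, that is, up to deformations that sweep out no volume. This is known for piecewise linear surfaces.

We show that the general answer depends on regularity. In the smooth category it is negative: there are smooth closed surfaces in $\R^3$ with trivial signature and no thin null-homotopy of class $C^2$. In the Lipschitz and $C^1$ categories it is positive for every $n$, which extends the Hambly--Lyons uniqueness theorem from paths to surfaces. Both proofs exploit the freedom to regroup the patches of a surface without changing its current.
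\end{abstract}

\section{Introduction}
The signature of a path determines the path up to retracings. Kapranov \cite{Kap} constructed a signature for surfaces and asked whether the analogous statement holds. We prove that it fails for homotopies of class $C^r$ whenever $2\le r\le\infty$ and $n\ge3$ (Theorem~\ref{thm:no}). We also prove that it holds in the Lipschitz and $C^1$ categories (Theorem~\ref{thm:yes}).

In the embedding $\sum R_x^{\,i}R_y^{\,j}v_{ij}$ of Godavarti \cite{God} the generators commute, so the contribution of a cell depends on its position and not on the route by which it is reached. The signature of a closed surface is a continuous sum of this kind, so it is unchanged when patches are regrouped. Regrouping infinitely many patches gives the smooth counterexample. In the positive direction, we regroup a closed surface with trivial signature into boundedly many much smaller ones, and then iterate.

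\section{Background and Related Work}
\subsection{Signatures of Paths and Surfaces}
Uniqueness for path signatures is due to Chen \cite{Chen} for piecewise regular paths, to Hambly and Lyons \cite{HL} for bounded variation, and to Boedihardjo, Geng, Lyons and Yang \cite{BGLY} for rough paths. The surface signature of \cite{Kap} was developed analytically in \cite{CDET,Lee}.

The closest earlier work is that of Bischoff and Lee \cite{BL}, who proved uniqueness for piecewise linear surfaces. The reduction to currents in Proposition~\ref{prop:sig} comes from \cite{Kap,BL}, and our use of the Hurewicz theorem follows \cite{BL}. To our knowledge the smooth, $C^1$ and Lipschitz cases were all open.

\subsection{Maps of Low Rank}
White \cite{White} showed that, in dimensions three and higher, fillings by balls and by integral currents have the same infimal volume. Here we need volume zero to be attained. Our recursion on nested balls follows Kaufman \cite{Kau}, whose construction was adapted to homotopy problems in \cite{WY,GHP}. The new ingredient is the regrouping in Proposition~\ref{prop:split}. It groups pieces both by origin and by destination, as a Clos switching network does \cite{Clos}.

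\subsection{Conventions and Standard Tools}
Let $I=[0,1]$. Constants $C$ depend only on $n$. A Lipschitz map on a three-dimensional domain is \emph{thin} if its derivative has rank at most $2$ almost everywhere. By the area formula this means that its image has three-dimensional measure zero, so thinness survives Lipschitz precomposition. For $C^1$ maps the rank bound holds everywhere.

The \emph{current} of a Lipschitz map $h$ on an oriented surface is $[h](\omega)=\int h^*\omega$, for continuous $2$-forms $\omega$. We call $h$ \emph{null} if $[h]=0$. Besides Whitney partitions of unity \cite[Ch.~VI]{Stein}, we use two facts.
\begin{itemize}
\item \textbf{Deformation theorem} \cite{FF}, \cite[Ch.~10]{Ep}. Fix a periodic triangulation of $\R^n$ with vertex set $\mathbb Z^n$, and scale it by $\ell$. If a simplicial $2$-cycle bounds an integral current of mass $m$, then it bounds a simplicial chain of at most $Cm/\ell^3$ tetrahedra. These lie within $C\ell$ of the support of that current.
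\item \textbf{Regularized distance} \cite[Ch.~VI]{Stein}. On an open set $U\subsetneq\R^n$ there is a smooth function $d$ with $|\nabla d|\le C$ that is within a factor $C$ of $\dist(\cdot,\R^n\setminus U)$.
\end{itemize}

\section{The One-Dimensional Case}
Let $V=\R^n$. The signature $S(\gamma)$ of a Lipschitz path is the series of its iterated integrals in the completed tensor algebra of $V$. Our loops vanish near both endpoints.

\begin{proposition}[\cite{HL,Tlas}]\label{prop:path}
Two Lipschitz (respectively $C^1$) loops with equal signatures are joined by a Lipschitz (respectively $C^1$) homotopy of rank at most $1$ that fixes the endpoints.
\end{proposition}

Indeed, by \cite{HL} the two loops lift to Lipschitz paths with common endpoints in a metric tree, which has a Lipschitz map to $V$. Geodesic interpolation in the tree gives the Lipschitz homotopy. The $C^1$ statement is the theorem of Tlas \cite{Tlas}.

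\section{Theorems and Proofs}
\subsection{Two-Dimensional Case}
A \emph{surface} is a Lipschitz map $X:I^2\to V$ that vanishes near the left, right and bottom sides and is independent of $t$ near the top. Write $X_t=X(\cdot,t)$, so that $X_1$ is the boundary loop. Horizontal and vertical juxtaposition are denoted by $\circ_x$ and $\circ_y$. A \emph{thin homotopy} is a thin map $I^2\times I\to V$ that:
\begin{itemize}
\item vanishes on the left, right and bottom sides at all times,
\item has rank at most $1$ on the product of the top side with $I$.
\end{itemize}

We recall the construction of \cite{Kap}. Let $\mathfrak f_0$ be the free Lie algebra on $V$, and define $d:T(V)\otimes\Lambda^2V\to\mathfrak f_0$ by $d(a\otimes u\wedge v)=\mathrm{ad}_a[u,v]$. The quotient of $T(V)\otimes\Lambda^2V$ by the relations $dA\cdot B+dB\cdot A=0$ is a graded Lie algebra $\mathfrak f_1$ with bracket $[A,B]=dA\cdot B$. The \emph{surface signature} is $\mathcal S(X)=k(1)$, where $k$ takes values in the pronilpotent group of $\mathfrak f_1$ and solves
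\[
k(0)=1,\qquad k^{-1}k'(t)=\int_0^1 S\big(X_t|_{[0,s]}\big)\otimes(\partial_sX\wedge\partial_tX)\,ds .
\]
It is invariant under thin homotopy, by Stokes' theorem and its non-abelian form.

Now let $\xi_1,\dots,\xi_n$ be commuting indeterminates and put $R_i=e^{\xi_i}$. The continuous counterpart of the embedding in \cite{God} is
\[
E(X)=\int_{I^2}R_1^{X^1}\cdots R_n^{X^n}\,(\partial_sX\wedge\partial_tX)\,ds\,dt .
\]
Its coefficients are the integrals of monomial $2$-forms, up to factorials. By Weierstrass approximation, $E(X)$ and $[X]$ determine each other.

\begin{proposition}[\cite{Kap,BL}]\label{prop:sig}
$\mathcal S(X)=\mathcal S(X')$ if and only if $S(X_1)=S(X'_1)$ and $[X]=[X']$.
\end{proposition}

\begin{proof}
Differentiating $S(X_t)$ in $t$ shows that $d$ sends $\mathcal S(X)$ to $S(X_1)^{-1}$. For Lipschitz $X$ this follows by mollification. The abelianization of $\mathfrak f_1$ is $\mathrm{Sym}(V)\otimes\Lambda^2V$, and the image of $\mathcal S(X)$ in its completion is $E(X)$.

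The kernel of $d$ is central. Its image $[\mathfrak f_0,\mathfrak f_0]$ is free by the Shirshov--Witt theorem, so $d$ has a graded section. Thus $\ker d$ is a direct summand of the Lie algebra $\mathfrak f_1$ and meets $[\mathfrak f_1,\mathfrak f_1]$ trivially. The two images therefore determine $\mathcal S(X)$.
\end{proof}

A \emph{bubble} is a map on $I^2$ that is constant near the boundary. The constant is its \emph{base point}. Bubbles based at $0$, taken up to thin homotopy, form an abelian group under $\circ_x$. The inverse $-h$ is the mirror image of $h$.

\begin{theorem}[Smooth Case]\label{thm:no}
Let $n\ge3$. There are $C^\infty$ bubbles $Z_\lambda$, $\lambda>0$, with trivial signature, such that no nonzero integer combination of them has a thin null-homotopy of class $C^2$. In particular, the kernel of the signature on smooth thin homotopy classes contains a free abelian group of uncountable rank.
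\end{theorem}

\begin{theorem}[Lipschitz and $C^1$ Cases]\label{thm:yes}
Two Lipschitz (respectively $C^1$) surfaces in $\R^n$ with equal signatures are joined by a Lipschitz (respectively $C^1$) thin homotopy.
\end{theorem}

\subsection{The Smooth Case}
\begin{proof}[Proof of Theorem~\ref{thm:no}]
By projection it suffices to treat $n=3$. Collapse a neighborhood of $\partial I^2$ to obtain a round sphere, and project that sphere to a plane. This gives a smooth bubble $p:I^2\to\R^2$ based at $0$ and an open disc $U$ whose preimage consists of two sheets. Each sheet is mapped diffeomorphically onto $U$, and their orientations are opposite.

For $w\in C_c^\infty(U)$, let $X^w$ have first two coordinates $p$. Its third coordinate is $w\circ p$ on the positive sheet and $0$ elsewhere. A planar bubble is null, so $[X^w]$ is the graph of $w$ minus the graph of $0$, both taken over $\{w\ne0\}$.

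Let $K\subset U$ be compact, nowhere dense and of positive area. Choose distinct points $z_j\in U\setminus K$ with $\dist(z_j,K)\to0$, so that the even and odd subsequences each accumulate at every point of $K$. Put nonnegative bumps on small disjoint discs around these points, with amplitudes decreasing fast enough for convergence in $C^\infty$. Let $u$ and $v$ be the sums of the even and odd bumps. Then $uv=0$, so
\[
Z_\lambda=X^{\lambda(u+v)}\circ_x(-X^{\lambda u})\circ_x(-X^{\lambda v})
\]
is null. Its signature is trivial by Proposition~\ref{prop:sig}.

Suppose that $H=(G,H^3)$, with $G$ valued in $\R^2$, is a $C^2$ thin null-homotopy of $Z=\sum m_\lambda Z_\lambda$. We may take it stationary near both ends. Sard's theorem applies to $C^2$ maps from dimension three to dimension two. Hence some $a\in K$ is a regular value of $G$ and avoids the images of all faces except the initial one, since those images have area zero. The fiber $G^{-1}(a)$ is a compact oriented $1$-manifold. Its arcs pair each sheet of $Z$ over $a$ with a sheet of opposite orientation.

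Near the fiber, $dG$ has rank $2$ and $dH$ has rank at most $2$, so $dH^3$ vanishes on $\ker dG$. Near each point of an arc we can therefore write $H^3=w\circ G$ for a unique germ $w$ at $a$. This germ is locally constant along the arc. Paired sheets thus have the same germ.

Both $\{u>0\}$ and $\{v>0\}$ accumulate at $a$. The germ of $\lambda(u+v)$ therefore differs from $0$, from every $\lambda'u$ and $\lambda'v$, and from $\lambda'(u+v)$ for $\lambda'\ne\lambda$. Exactly $|m_\lambda|$ sheets have this germ, and they all have the same orientation. Hence $m_\lambda=0$.
\end{proof}

The argument also excludes homotopies that are $C^2$ on each simplex of a finite triangulation. One takes $a$ regular on every triangle and tetrahedron and outside the images of the edges.

\subsection{Reduction to Closed Surfaces}
From now on $\cC$ denotes either the Lipschitz class or the class $C^1$. All maps into $\R^n$ are of class $\cC$ unless stated otherwise, and we may assume $n\ge3$. A \emph{sphere} is a map $S^2\to\R^n$. We regard bubbles as spheres through a fixed smooth embedding $I^2\subset S^2$.

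\begin{theorem}[Thin Filling]\label{thm:fill}
Every null sphere $h$ of class $\cC$ extends to a thin map $H:B^3\to\R^n$ of class $\cC$ with $\Lip H\le C\Lip h$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:yes} from Theorem~\ref{thm:fill}]
Propositions~\ref{prop:path} and~\ref{prop:sig} give a homotopy $A$ of rank at most $1$ from $X_1$ to $X_1'$. Reparametrize it to vanish near $s=0,1$ and to be stationary near $t=0,1$. Let $\overline{X'}$ be $X'$ with $t$ reversed. Then $h=X\circ_yA\circ_y\overline{X'}$ is a bubble with current $[X]-[X']=0$.

Contract $S^2$ linearly inside $B^3$ to a point of $S^2\setminus I^2$, and compose with a thin filling of $h$. This gives a thin null-homotopy of $h$ that fixes the base point. Hence
\[
X\;\simeq\;X\circ_yA\;\simeq\;h\circ_yX'\;\simeq\;0\circ_yX'\;\simeq\;X' .
\]
The third step is the null-homotopy. The others only reparametrize $t$, so they are thin. The top side moves only in the first step, where it moves through $A$.
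\end{proof}

\section{Composition of Bubbles}
We need two ways to compose bubbles. The first controls the Lipschitz constant for any number of pieces. The second produces thin maps when the number of pieces is bounded.

\subsection{Packing}
\begin{proposition}\label{prop:pack}
Let $s_j>0$ be finitely or countably many numbers with $A=\sum s_j^2<\infty$.
\begin{itemize}
\item[(a)] If $h_j$ are bubbles based at $y$ with $\Lip h_j\le s_j$, then $\sum[h_j]$ is the current of a bubble based at $y$ with Lipschitz constant at most $C\sqrt A$.
\item[(b)] The same conclusion holds for $T=\sum\pm[f_j]$, if $f_j:I^2\to B(y,s_j)$, $\Lip f_j\le s_j$, and $T$ vanishes on smooth exact forms.
\item[(c)] The base point of a bubble $h$ can be moved by a distance $b$, keeping its current, with new Lipschitz constant at most $C(\Lip h+b)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For a finite family put $t_j=s_j$. Otherwise choose $t_j\ge s_j$ with $\sum t_j^2\le2A$ and $s_j/t_j\to0$. Give $h_j$ a dyadic square with side between $t_j/(16\sqrt A)$ and twice that number. The total area is at most $1/32$. Placed in decreasing order, these squares fit in $[1/4,1/2]^2$. Use $h_j$ on its square and $y$ elsewhere. The $j$-th piece has Lipschitz constant at most $16\sqrt A\,s_j/t_j$. These constants tend to zero in the infinite case, so the class $C^1$ is preserved.

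(b) Fix a smooth nondecreasing $\beta:I\to I$ that is $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Fix a cutoff $\zeta$ that is $1$ on $[1/3,2/3]^2$ and $0$ near $\partial I^2$. The bubble
\[
y+\zeta(s,t)\big(f_j(\beta(s),\beta(t))-y\big)
\]
is $f_j$ closed up by a cone, and it has Lipschitz constant at most $Cs_j$. Its current is $\omega\mapsto[f_j](\omega-dJ\omega)$, where $J$ is the Poincar\'e homotopy operator centered at $y$. The signed sum of these currents is $T$, so (a) applies.

(c) Shrink $h$ into the middle square and map the surrounding frame to the segment between the two base points.
\end{proof}

\subsection{Gluing}
Let $P$ be a finite connected two-dimensional simplicial complex, realized in barycentric coordinates. A map into $P$ is \emph{tame} if every point has a neighborhood that is mapped smoothly into one closed simplex.

Let $F:P\to\R^n$ be continuous and of class $\cC$ on each simplex. Write $\Lip F$ for the largest Lipschitz constant on a simplex. If $\alpha$ is tame, then $F\alpha$ is of class $\cC$, and it is thin when the domain is three-dimensional. If $\alpha:S^2\to P$ is Lipschitz with homology class $\sum m_\tau\tau$, the degree formula gives
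\begin{equation}\label{eq:degree}
[F\alpha]=\sum_\tau m_\tau\,[F|_\tau].
\end{equation}

Let $B_1,\dots,B_m$ be disjoint closed balls in the interior of $B^3$. A \emph{splitting} of $h$ into $h_1,\dots,h_m$ is a thin map of class $\cC$ on $B^3\setminus\bigcup\operatorname{int}B_j$ whose boundary values are $h$ and the rescaled $h_j$. We require it to be constant along radii near each boundary sphere.

\begin{proposition}\label{prop:glue}
Let $\alpha,\alpha_1,\dots,\alpha_m:S^2\to P$ be tame, with $\alpha$ homologous to $\sum\alpha_j$. Then $F\alpha$ has a splitting into the $F\alpha_j$ with gradient at most $\kappa\Lip F$. Here $\kappa$ depends only on $n$, $P$, the maps $\alpha,\alpha_j$ and the balls $B_j$.
\end{proposition}

\begin{proof}
Attach a cone to the $1$-skeleton, which makes $P$ simply connected, and send its apex to a point of $F(P)$. On an edge with barycentric coordinates $x_1,x_2$, write $F$ as an affine map plus $\gamma(x_2)$, where $\gamma(0)=\gamma(1)=0$. Extend $F$ over the new triangle as the affine interpolant plus $x_1\gamma(x_2)+x_2\gamma(1-x_1)$. This preserves the class and increases $\Lip F$ by a bounded factor.

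Extend $\alpha$ and the $\alpha_j$ radially to collars. By the Hurewicz theorem they extend continuously over the punctured ball. Approximate this extension within $1/20$ in each barycentric coordinate by a smooth map $\Gamma$, unchanged on smaller collars.

Let $\eta$ be smooth, zero on $(-\infty,1/10]$ and positive elsewhere. Put $\psi(x)_v=\eta(x_v)/\sum_w\eta(x_w)$. Then $\psi\Gamma$ is a tame map into $P$. Since $\psi$ preserves every closed simplex, we can blend $\psi\Gamma$ linearly with $\Gamma$ inside the smaller collars. The result is a tame extension that does not depend on $F$. Compose it with $F$.
\end{proof}

The same smoothing gives a tame bubble of degree one in the boundary of a tetrahedron, based at a vertex. We fix one and call it \emph{standard}.

\section{Closed Surfaces as a Special Case}
It remains to prove Theorem~\ref{thm:fill}. We first construct one splitting and then repeat it at all scales.

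\subsection{One Step}
\begin{proposition}\label{prop:split}
There is $\Lambda=\Lambda(n)$ with the following property. Every null sphere $h$ with $\Lip h\le1$ has a splitting, with gradient at most $\Lambda$, into null spheres with Lipschitz constants at most $r_1,\dots,r_m$. The balls have radii $2r_j$ and total volume at most $1/8$.
\end{proposition}

\begin{proof}
We use two small parameters, choosing $\varepsilon$ first and $\ell$ afterwards. Constants $C_\varepsilon$ depend only on $n$ and $\varepsilon$. Translate $h$ so that its image lies in $B(0,2)$, and put $Y_0=\ell\mathbb Z^n\cap[-3,3]^n$.

\paragraph{Cutting the domain.}
Triangulate $\Sigma=\partial[-1,1]^3$ uniformly by at most $C\ell^{-2}$ triangles, and transfer $h$ to $\Sigma$ by radial projection. If the mesh is a small enough multiple of $\ell$, then $h$ has a simplicial approximation $g$ in the periodic triangulation of scale $\ell$. Let $F$ interpolate linearly between $h$ and $g$ on the triangulated cylinder $\Sigma\times I$.

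The image of the cylinder is a current of mass at most $C\ell$ with boundary $[g]-[h]=[g]$. By the deformation theorem, $[g]$ bounds a chain of at most $C\ell^{-2}$ lattice tetrahedra.

Let $P_0$ be the $2$-skeleton of the cylinder, together with all triangles on the disjoint union of $Y_0$ and the vertices of $\Sigma\times\{1\}$. Extend $F$ affinely to these triangles. The prism construction joins $\Sigma\times\{1\}$ to its simplicial image on $Y_0$ by at most $C\ell^{-2}$ further tetrahedra. Altogether, as cycles in $P_0$,
\begin{equation}\label{eq:cut}
\Sigma\times\{0\}=\sum_{i=1}^M\partial\Delta_i,\qquad M\le C\ell^{-2},
\end{equation}
and $F$ is $C\ell$-Lipschitz on the faces of each $\Delta_i$.

Let $h_i$ be $F$ composed with the standard bubble in $\partial\Delta_i$. Then $\sum[h_i]=0$. Fix $L$ with $\sqrt n\,\ell\le L\le C\ell$ and $\Lip h_i\le L$ for all $i$. Let $\mu_i$ be $L^2$ times the image of Lebesgue measure under $h_i$. The measure $\mu=\sum\mu_i$ has total mass at most $C$.

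\paragraph{Cutting the target.}
In each coordinate choose at most $C/\varepsilon$ values in $[-3,3]$ so that the complementary open slabs have $\mu$-measure at most $\varepsilon$. Let $Y_1$ be the product of these $n$ sets. An open axis-parallel cube that misses $Y_1$ lies in one of the slabs. Put $Y=Y_0\cup Y_1$ and $\rho=\dist(\cdot,Y)$. Then $|Y_1|\le C_\varepsilon$, and $\rho\le L$ on the images of the $h_i$.

Set $c=1/(10\sqrt n)$. Take a Whitney partition of unity $\chi_q$ on $\R^n\setminus Y$, supported in balls $Q_q=B(x_q,c\rho(x_q))$, with $|\nabla\chi_q|\le C/\rho$. The doubled balls have bounded overlap, and $\mu(2Q_q)\le\varepsilon$ by the choice of $Y_1$.

Assign each ball to a point of $Y$ nearest its center. For each $y\in Y$, divide the balls assigned to $y$ into at most $C/\varepsilon$ batches, each with $\sum\mu(2Q_q)\le2\varepsilon$. Since $\sum_q\mu(2Q_q)\le C$, we can do this with one batch containing all but finitely many of those balls.

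Number the batches $1,\dots,N$. For batch $k$, let $y_k$ be its point, $w_k$ the sum of its functions $\chi_q$, and $G_k$ the union of its doubled balls. Each $w_k$ is constant near each point of $Y$, so the $w_k$ extend to a smooth partition of unity on $\R^n$. The sets $G_k$ have bounded overlap, and
\[
\mu(G_k)\le2\varepsilon,\qquad \sum_k|\nabla w_k|\le C/\rho,\qquad |x-y_k|\le C\rho(x)\ \text{ on }G_k .
\]

\paragraph{Projection to triangles.}
Let $\nu_y$, $y\in Y$, be independent and uniform in $[1,2]$. Put $u_y=\nu_y\sum_{k:\,y_k=y}w_k$, and let $u_{(j)}$ be the $j$-th largest of these values. The open sets $U_y=\{u_y>u_{(4)}\}$ cover no point more than three times. We have $y\in U_y$, and $|x-y|\le C\rho(x)$ on $U_y$. Define
\[
\delta=\max_y\dist(\cdot,\R^n\setminus U_y),\qquad \sigma=\min(\rho,\delta),\qquad W=\rho/\sigma,
\]
with $W=1$ on $Y$. The functions $\delta$ and $\sigma$ are $1$-Lipschitz.

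The gradient bound on the $w_k$ gives $\delta\ge\rho\,(u_{(1)}-u_{(4)})/C$. At a fixed point, at most $C$ of the $u_y$ are nonzero and $u_{(1)}\ge1/C$. For small $t$, the event $u_{(1)}-u_{(4)}<t$ therefore requires one of at most $C$ quadruples of independent variables, with densities at most $C$, to lie within $t$ of each other. Its probability is at most $Ct^3$. Hence $\mathbb E\,W^{5/2}\le C$ at every point, and we fix the $\nu_y$ so that
\begin{equation}\label{eq:moment}
\int W^{5/2}\,d\mu\le C .
\end{equation}
The images of the $h_i$ lie in the open set $\Omega=\{\delta>0\}$. Otherwise $W(h_i(s))$ would be at least a multiple of $1/|s-s_0|$ near some $s_0\in I^2$, contradicting \eqref{eq:moment}.

Let $d_y$ be the regularized distance of $U_y$, extended by zero, and put $\theta_y=d_y^2/\sum_{y'}d_{y'}^2$. Then $\theta$ is a $C^1$ map from $\Omega$ to the $2$-skeleton of the abstract simplex on $Y$, with $|\nabla\theta|\le C/\delta$. Define
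\[
\phi=\sum_y\theta_y\,y,\qquad \phi_k(x)=x+(w_1+\dots+w_k)(x)\,\big(\phi(x)-x\big).
\]
Thus $\phi_0$ is the identity and $\phi_N=\phi$. Using $\nabla\phi=\sum_y(y-x)\otimes\nabla\theta_y$, we obtain
\begin{equation}\label{eq:phi}
|\phi_k(x)-x|\le C\rho(x),\qquad |\nabla\phi_k|\le CW .
\end{equation}

\paragraph{Correction bubbles.}
Put $a_i=\int W^2\,d\mu_i\ge L^2$ and $a_{ik}=\int_{G_k}W^2\,d\mu_i$. We claim that there are bubbles $e_{ik}$ based at $y_k$ with
\begin{equation}\label{eq:e}
[e_{ik}]=[\phi_{k-1}h_i]-[\phi_kh_i],\qquad (\Lip e_{ik})^2\le Ca_{ik}.
\end{equation}
We omit $e_{ik}$ when the image of $h_i$ misses $G_k$, since the difference is then zero.

Consider the maximal dyadic squares $D\subset I^2$ with $L\diam D\le\frac c2\min_D\sigma\circ h_i$. They tile $h_i^{-1}(\R^n\setminus Y)$, and none is $I^2$ because $\sigma\le L$. By maximality, $\sigma\circ h_i$ is comparable to $L\diam D$ on $D$. Also $\rho\circ h_i$ is comparable on $D$ to a constant $\rho_D$.

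If $\phi_{k-1}h_i$ and $\phi_kh_i$ differ on $D$, then $h_i(D)$ meets a ball of batch $k$, and so $h_i(D)\subset G_k$. Rescale $D$ to $I^2$. By \eqref{eq:phi}, both restrictions are then $C\rho_D$-Lipschitz and lie in $B(y_k,C\rho_D)$. Moreover
\[
\rho_D^2\le CL^2\int_D (W\circ h_i)^2 .
\]
Outside these squares the two maps agree, and so do their derivatives almost everywhere. The difference of their currents vanishes on exact forms, so Proposition~\ref{prop:pack}(b) gives \eqref{eq:e}.

Each $\phi_k$ is $C^1$ near the images of the $h_i$. Pulling forms back and using $\sum[h_i]=0$, we get
\begin{equation}\label{eq:column}
\sum_i[e_{ik}]=0\quad\text{for every }k .
\end{equation}

\paragraph{The polyhedral remainder.}
Let $z_i=\sum m_{i\tau}\tau$ be the homology class of $\theta h_i$, a simplicial cycle on $Y$. By \eqref{eq:degree}, $[\phi h_i]$ is its realization by straight triangles. Since $\sum[\theta h_i]=0$, we also have $\sum z_i=0$.

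For a chain on $Y$, put $\|\sum m_\tau\tau\|=\sum|m_\tau|(\diam\tau)^2$, with diameters measured in $\R^n$. The area formula gives
\[
|m_{i\tau}|\le C\int_{\theta^{-1}(\operatorname{int}\tau)}\delta^{-2}\,d\mu_i .
\]
On the domain of this integral, $\diam\tau\le C\rho$. Hence $\|z_i\|\le Ca_i$.

Remove the vertices of $Y\setminus Y_0$ one at a time. When removing $y$, let $y'$ be a nearest other remaining vertex. Write a cycle as $z=y*\gamma+z'$, where $*$ is the join of oriented chains and $\gamma,z'$ do not involve $y$. Then $\partial\gamma=0$, so
\[
z=\partial(y'*y*\gamma)+(y'*\gamma+z').
\]
This operation is linear in $z$. It at most doubles diameters, because $|y-y'|$ is at most the diameter of any remaining triangle containing $y$. After at most $|Y_1|$ steps we have
\[
z_i=\partial c_i+p_i,\qquad \sum c_i=0,\qquad \sum p_i=0,\qquad \|c_i\|+\|p_i\|\le C_\varepsilon a_i ,
\]
where $p_i$ is a cycle on $Y_0$. All vertices of $c_i$ and $p_i$ lie within $C_\varepsilon\ell$ of the image of $h_i$.

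The triangles of $p_i$ have diameter at least $\ell$. Coning $p_i$ from one of its vertices therefore writes it, inside $P_0$, as a sum of at most $C_\varepsilon a_i/\ell^2$ boundaries of tetrahedra of diameter at most $C_\varepsilon\ell$.

For each tetrahedron $\Delta$ on $Y$, the coefficients $c_{i\Delta}$ sum to zero. Matching positive units with negative units gives integers $t_{ij\Delta}\ge0$ such that
\[
c_{i\Delta}=\sum_j(t_{ij\Delta}-t_{ji\Delta}),\qquad |c_{i\Delta}|=\sum_j(t_{ij\Delta}+t_{ji\Delta}).
\]
When $t_{ij\Delta}>0$, pack that many straight copies of $\partial\Delta$ into one bubble $b_{ij\Delta}$, based at a vertex of $\Delta$. Then $(\Lip b_{ij\Delta})^2\le Ct_{ij\Delta}(\diam\Delta)^2$.

\paragraph{Regrouping.}
Add to $P_0$ the remaining points of $Y$ and all missing edges, with $F$ affine on the new edges. For each bubble $e_{ik}$ and $b_{ij\Delta}$, attach the boundary of a new tetrahedron at its base point. Let $F$ be that bubble on a fixed square in one face and constant on the rest. Call the resulting complex $P$, and denote the new cycles by $\mathbf e_{ik}$ and $\mathbf b_{ij\Delta}$. Form the cycles
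\[
\mathbf A_i=\partial\Delta_i-\sum_k\mathbf e_{ik}-\sum_{j,\Delta}(\mathbf b_{ij\Delta}-\mathbf b_{ji\Delta})-p_i,
\qquad
\mathbf B_k=\sum_i\mathbf e_{ik}.
\]
By \eqref{eq:cut} and $\sum p_i=0$, their total is $\Sigma\times\{0\}$. Each has zero current under $F$. For $\mathbf B_k$ this is \eqref{eq:column}. For $\mathbf A_i$, the currents \eqref{eq:e} telescope to $[h_i]-[\phi h_i]$, and the last two terms subtract the realization of $z_i$.

Represent each of these cycles by a tame bubble in $P$, as follows. Take the standard bubble in each tetrahedral boundary that occurs, with its sign. Pack those that share a base point. For $\mathbf A_i$, then move the base points along edges to that of $h_i$ and pack once more. At most $C_\varepsilon$ base points are moved, each by at most $C_\varepsilon\ell$.

After composition with $F$, Proposition~\ref{prop:pack} bounds the squared Lipschitz constants by $C_\varepsilon a_i$ for $\mathbf A_i$ and by $C\sum_ia_{ik}$ for $\mathbf B_k$. H\"older's inequality, \eqref{eq:moment} and bounded overlap give
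\[
a_i\le C\ell^{2/5},\qquad \sum_ia_{ik}\le C\varepsilon^{1/5},\qquad \sum_ia_i+\sum_{i,k}a_{ik}\le C .
\]
The resulting Lipschitz bounds $r_j$ therefore satisfy
\begin{equation}\label{eq:volume}
\sum_jr_j^3\le C\varepsilon^{1/10}+C_\varepsilon\ell^{1/5}.
\end{equation}

\paragraph{Uniformity.}
The size of $P$, the number of standard bubbles used, their stated Lipschitz bounds, and $\Lip F$ are all bounded in terms of $n,\varepsilon,\ell$. Before packing, round each stated bound up to a power of two that is at least some $s_0(n,\varepsilon,\ell)>0$. For small enough $s_0$, this changes only the constants in \eqref{eq:volume}. The layouts and the numbers $r_j$ are determined by the rounded bounds, so they now range over a finite set.

Choose $\varepsilon$ and then $\ell$, depending only on $n$, so that $\sum(16r_j)^3\le1/8$. Pack dyadic cubes with sides between $8r_j$ and $16r_j$ into $[0,1/2]^3$. Center a ball of radius $2r_j$ in each.

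Fix a tame map $\alpha:S^2\to\Sigma\times\{0\}$ of degree one, and apply Proposition~\ref{prop:glue} in the ball of radius $9/10$. Only finitely many configurations of $P$, the tame maps and the balls can occur, so the gradient is bounded in terms of $n$. Finally, the radial projection of $\alpha$ is smoothly homotopic to the identity of $S^2$. Composing a fixed such homotopy, stationary near its ends, with $h$ fills the outer shell by a thin map.
\end{proof}

\subsection{Inductive Step}
\begin{proof}[Proof of Theorem~\ref{thm:fill}]
Normalize so that $\Lip h\le1$. Apply Proposition~\ref{prop:split}, then apply its rescaled version inside each new ball, and continue. A sphere with Lipschitz bound $r$ is given a ball of radius $2r$. Consequently the splittings inside the balls of generation $k$ have gradient at most $2^{-k}\Lambda$. The total volume of these balls tends to zero.

Let $H_k$ be the map already constructed outside the balls of generation $k$. Inside each such ball, cone the boundary sphere to one of its values, using a fixed radial cutoff that is constant near the center and near the boundary. The gradient there is at most $C2^{-k}$. The pieces are constant along radii near every gluing sphere, so $H_k$ is of class $\cC$.

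All $H_k$ have boundary value $h$, and $\|\nabla H_{k+1}-\nabla H_k\|_\infty\le C2^{-k}$. They converge to a map $H$ of class $\cC$ with $\Lip H\le C$. Almost every point has a neighborhood on which $H$ equals one of the splittings. Hence $H$ is thin.
\end{proof}

\section{Conclusion}
The surface signature is a complete invariant of thin homotopy for Lipschitz surfaces and for $C^1$ surfaces. It is incomplete once the homotopy is required to be $C^2$, so Kapranov's question has a negative answer in the smooth setting.

The difference comes from Sard's theorem. A $C^2$ thin homotopy must cancel entire germs of sheets, whereas a sum weighted by commuting generators detects only pointwise cancellation. With one derivative fewer, pointwise cancellation can always be carried out by regrouping at infinitely many scales. We do not determine the threshold among the H\"older classes $C^{1,\alpha}$, and we do not treat rough surfaces.

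\end{document}
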